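# Thresholding and the Csiszár order: different outputs, Gaussian vectors and other copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Csiszár order ranks two random couples when all their Csiszár dependence indices rank them in the same way. Butucea, Delmas, Dutfoy and Schoonaert showed that thresholding cannot reverse the ranking of two real Gaussian inputs with respect to one real Gaussian output, cut at the same level in both couples. We remove the common output and the restriction to dimension one. Take two Gaussian couples whose canonical correlations are smaller than 1 and ordered coordinatewise, and threshold all the canonical variates, with one arbitrary level for each of the four vectors. We prove that the ranking is never reversed, and we determine all cases of equality. Three Rényi divergences suffice for this conclusion. As a consequence, the absolute tetrachoric correlation is monotone for the Csiszár order on $2\times2$ tables with arbitrary margins, even when the order holds only between independent replications. We also characterize the order on such tables, and identify the maximal binary summaries of a Gaussian couple whose first canonical correlation lies in $(0,1)$. Non-reversal extends to a convex class of copulas which contains the positively dependent Plackett and Farlie–Gumbel–Morgenstern copulas. It fails when one input is cut into three classes.

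## 1. Introduction

Reliability studies often record only whether a variable exceeds a critical level. One then wants to know whether a ranking of dependence obtained from these records can contradict the ranking of the underlying variables. A single numerical index offers little protection: the mutual information of two indicators, for instance, tends to zero when a threshold is sent to infinity.

A more cautious approach declares a ranking only when every $f$-divergence between the joint law and the product of the marginals supports it. Measuring dependence through the dispersion of the density ratio goes back to Ali and Silvey [1], and an associated ordering was studied by Scarsini [10]. Butucea, Delmas, Dutfoy and Schoonaert [3] developed this approach for sensitivity analysis under the name of Csiszár order.

Their thresholding theorem [3, Theorem 6.1] is the closest earlier result to ours. It concerns a Gaussian vector $(X,X',Y)$ in $\mathbb R^3$. If the couples $(\mathbf 1_{\{X\le\alpha\}},\mathbf 1_{\{Y\le\beta\}})$ and $(\mathbf 1_{\{X'\le\alpha'\}},\mathbf 1_{\{Y\le\beta\}})$ are comparable, then they are ranked as $(X,Y)$ and $(X',Y)$ are. The proof rests on a planar description of the order for a fixed Bernoulli output. It therefore covers neither two different output levels nor vectors of indicators.

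Passing to vectors is not a formal step, because independent coordinates can create comparisons that do not exist in dimension one. This phenomenon is known for general statistical experiments, see [5] and the references there. It also occurs for thresholded Gaussian variables.

**Example 1.1** (Incomparable couples with comparable replications). Let $(U,V)$ and $(U',V')$ be Bernoulli couples with $\mathbb E[V]=\mathbb E[V']=1/2$ and:
$$\mathbb E[U]=0.5,\quad \mathbb E[UV]=0.3,\qquad \mathbb E[U']=0.1,\quad \mathbb E[U'V']=0.095.$$
Both are obtained by thresholding Gaussian couples, and they are not comparable. However, two independent copies of $(U,V)$ are strictly smaller in the Csiszár order than two independent copies of $(U',V')$. The computation is in Appendix A. ◊

This leads to the following question:

**Can thresholding reverse the Csiszár order when the outputs differ, when the variables are vectors, or when the model is not Gaussian?**

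### 1.1. Definitions

Let $\mathbb F$ be the set of convex functions $f:\mathbb R_+\to(-\infty,+\infty]$ which are finite near 1, right-continuous at 0, and satisfy $f(1)=0$. The Csiszár index of a couple $T=(X,Y)$ is the $f$-divergence $S_f(T)=D_f(P_{(X,Y)}\Vert P_X\otimes P_Y)$. As in [3, Section 2.2], we write $T\preccurlyeq T'$ if $S_f(T)\le S_f(T')$ for all $f\in\mathbb F$. We write $T\sim T'$ if the reverse relation also holds, and $T\prec T'$ if it does not.

When it exists, let $Z$ be the density of $P_{(X,Y)}$ with respect to $P_X\otimes P_Y$, seen as a random variable under $P_X\otimes P_Y$. Then $S_f(T)=\mathbb E[f(Z)]$, and the Csiszár order is the convex order of the density ratios:
$$T\preccurlyeq T'\iff \mathbb E[(Z-t)_+]\le \mathbb E[(Z'-t)_+]\quad\text{for all } t\in\mathbb R. \tag{1}$$
See [3, Proposition 2.1 and Lemma B.2], whose proofs do not use that the output is common. Throughout, a prime refers to the second couple and never to a derivative.

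For independent couples $T_i=(X_i,Y_i)$, we set $\bigotimes_i T_i=((X_i)_i,(Y_i)_i)$. Its density ratio is the product of the independent $Z_i$. Replacing one factor at a time in (1) shows that $T_i\preccurlyeq T_i'$ for all $i$ implies $\bigotimes_i T_i\preccurlyeq\bigotimes_i T_i'$.

For a couple taking finitely many values, we set:
$$J_0(T)=\mathbb E[Z^2],\qquad J_1(T)=\max Z,\qquad J_2(T)=1/\min Z\in[1,+\infty].$$
Their logarithms are the Rényi divergences of order $2$ and $\infty$, and the reversed divergence of order $\infty$. Each $J_k$ is non-decreasing for $\preccurlyeq$ and multiplicative for $\otimes$. The use of such quantities as obstructions to comparing products is standard, see [5].

### 1.2. Content and structure of the paper

In Section 2, we characterize the Csiszár order between two Bernoulli couples with arbitrary margins by four inequalities.

Section 3 contains the main result, Theorem 3.1. For Gaussian couples whose canonical correlations are smaller than 1 and ordered coordinatewise, thresholding the canonical variates, with one level per vector, never reverses the order. The conclusion already follows from comparing $J_0$, $J_1$ and $J_2$. We deduce the monotonicity of the tetrachoric correlation. Using Borell's inequality, we then treat arbitrary binary functions of Gaussian vectors. The section ends with the limits of these results.

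In Section 4, we isolate the properties of the Gaussian copula used in the proof and give other copulas which have them. The possibility of weakening the Gaussian assumption was suggested in [3, Remark 6.3].

The proofs are in the appendices. They do not use [3, Theorem 6.1].

## 2. Csiszár order for two Bernoulli couples

### 2.1. Preliminaries

A *table* is a couple $T=(U,V)$ of non-constant Bernoulli random variables. Its margins are $p=\mathbb E[U]$ and $q=\mathbb E[V]$. With $\bar p=1-p$ and $\bar q=1-q$, we set:
$$c=\operatorname{Cov}(U,V),\qquad \chi=\frac{c}{\sqrt{p\bar pq\bar q}},\qquad s=pq+\bar p\bar q.$$
We describe the margins by the coordinates:
$$u=\frac12\log\frac{\bar p\bar q}{pq},\qquad v=\frac12\log\frac{\bar pq}{p\bar q}.$$
They define a diffeomorphism from $(0,1)^2$ onto $\mathbb R^2$, whose inverse is given by:
$$\log(p/\bar p)=-u-v,\qquad \log(q/\bar q)=v-u. \tag{2}$$
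The density ratio takes the following values.

| Cell | Mass under $P_U\otimes P_V$ | Value of $Z-1$ |
|---|---|---|
| $(1,1)$ | $pq$ | $c/(pq)=\chi e^{u}$ |
| $(0,0)$ | $\bar p\bar q$ | $c/(\bar p\bar q)=\chi e^{-u}$ |
| $(1,0)$ | $p\bar q$ | $-c/(p\bar q)=-\chi e^{v}$ |
| $(0,1)$ | $\bar pq$ | $-c/(\bar pq)=-\chi e^{-v}$ |

The tables $(V,U)$, $(1-U,1-V)$ and $(U,1-V)$ give the same law of $Z$ as $T$. Their coordinates $(u,v,\chi)$ are respectively:
$$(u,-v,\chi),\qquad(-u,-v,\chi),\qquad(v,u,-\chi). \tag{3}$$
After relabelling, we may thus assume that $c\ge0$. The law of $Z$ then depends only on $(|u|,|v|,\chi)$, and:
$$J_0=1+\chi^2,\qquad J_1=1+\chi e^{|u|},\qquad J_2=\big(1-\chi e^{|v|}\big)^{-1}. \tag{4}$$

If two tables have the same margins and $0\le c<c'$, then $Z-1=(c/c')(Z'-1)$. Convexity and (4) give:
$$(p,q)=(p',q')\ \text{ and }\ 0\le c<c'\quad\Longrightarrow\quad T\prec T'. \tag{5}$$

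### 2.2. Characterization of the order

The next proposition extends the description in [3, Proposition 5.1], where the two tables share their output. It is proved in Appendix A.

**Proposition 2.1** (Tables with arbitrary margins). *Let $T$ and $T'$ be tables with $c,c'\ge0$. Then $T\preccurlyeq T'$ if and only if:*
$$\chi e^{|u|}\le\chi' e^{|u'|},\qquad \chi e^{|v|}\le\chi' e^{|v'|},$$
*and:*
$$2(c'-c)\ge w\,(s'-s)\quad\text{for } w\in\big\{\chi' e^{-|u'|},\,-\chi' e^{-|v'|}\big\}. \tag{6}$$

## 3. Csiszár order for thresholded Gaussian vectors

Let $\Phi$ and $\phi$ be the standard Gaussian distribution function and density. Let $C_r$ be the Gaussian copula with correlation $r$, and $\phi_r$ the standard bivariate Gaussian density for $|r|<1$. For $p=\Phi(\alpha)$ and $q=\Phi(\beta)$, Plackett's identity [7] reads:
$$C_r(p,q)-pq=\int_0^r\phi_t(\alpha,\beta)\,\mathrm dt. \tag{7}$$
In particular, $C_r(p,q)$ increases strictly from $pq$ to $\min(p,q)$ as $r$ runs over $[0,1]$.

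### 3.1. Thresholding the canonical variates

Let $(X,Y)$ be a Gaussian couple of arbitrary dimensions, with canonical correlations $\rho_1\ge\dots\ge\rho_d\ge0$. Its canonical variates $(X_i,Y_i)$ are independent standard bivariate Gaussian vectors with correlations $\rho_i$. For $\alpha,\beta\in\mathbb R$, we set:
$$T_\rho(\alpha,\beta)=\bigotimes_{i=1}^d\big(\mathbf 1_{\{X_i\le\alpha\}},\mathbf 1_{\{Y_i\le\beta\}}\big).$$
Adding independent pairs with correlation 0 changes no index, so we can use the same $d$ for two couples. We write $\rho'\le\rho$ if $\rho_i'\le\rho_i$ for all $i$.

**Theorem 3.1** (Thresholded Gaussian vectors). *Let $d\ge1$ and $\rho,\rho'\in[0,1)^d$ with $\rho'\le\rho$ and $\rho\ne0$. For all $\alpha,\beta,\alpha',\beta'\in\mathbb R$, the following properties are equivalent:*

1. $T_\rho(\alpha,\beta)\preccurlyeq T_{\rho'}(\alpha',\beta')$;
2. $J_k(T_\rho(\alpha,\beta))\le J_k(T_{\rho'}(\alpha',\beta'))$ *for $k=0,1,2$;*
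3. $\rho=\rho'$ *and* $(\alpha',\beta')\in\{\pm(\alpha,\beta),\pm(\beta,\alpha)\}$;
4. $T_\rho(\alpha,\beta)\sim T_{\rho'}(\alpha',\beta')$.

All the results of this section are proved in Appendix C. The theorem yields equivalences of the same form as those of [3, Theorem 6.1].

**Corollary 3.2** (The ranking is preserved). *Let $(X,Y)$ and $(X',Y')$ be Gaussian couples with canonical correlations $\rho,\rho'\in[0,1)^d$. Assume that $\rho\le\rho'$ or $\rho'\le\rho$. Then:*
$$(X,Y)\sim(X',Y')\iff T_\rho(\alpha,\beta)\sim T_{\rho'}(\alpha',\beta')\ \text{ for some }\alpha,\beta,\alpha',\beta'\in\mathbb R,$$
$$(X,Y)\prec(X',Y')\iff T_\rho(\alpha,\beta)\prec T_{\rho'}(\alpha',\beta')\ \text{ for some }\alpha,\beta,\alpha',\beta'\in\mathbb R.$$
*When a left-hand side holds, every choice with $(\alpha',\beta')=(\alpha,\beta)$ satisfies the corresponding right-hand side.*

The comparability of $\rho$ and $\rho'$ is automatic when $Y$ and $Y'$ are real-valued. It also follows from the Loewner condition of [3, Corollary 3.13]. The setting of [3, Theorem 6.1] corresponds to $d=1$ and $\beta=\beta'$. In dimension one, a negative correlation is handled by changing the sign of the input and relabelling its indicator.

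### 3.2. Tetrachoric correlation

Let $T$ be a table, relabelled so that $c\ge0$. Its absolute tetrachoric correlation is the unique $\tau(T)\in[0,1]$ with $C_{\tau(T)}(p,q)=pq+c$. This coefficient is due to Pearson [6]; see [9] for a recent account. For fixed margins it is increasing in $c$. The next result needs no relation between the margins.

**Corollary 3.3** (The tetrachoric correlation is monotone). *Let $T$ and $T'$ be tables with $J_k(T)\le J_k(T')$ for $k=0,1,2$. Then $\tau(T)\le\tau(T')$, and the inequality is strict unless $T\sim T'$ or $\tau(T)=1$.*

*The hypothesis holds if $T\preccurlyeq T'$. It also holds if $T^{\otimes n}\otimes R\preccurlyeq T'^{\otimes n}\otimes R$ for some $n\ge1$ and some finitely valued couple $R$ with $J_2(R)<\infty$.*

By Example 1.1, the last condition is strictly weaker than $T\preccurlyeq T'$.

### 3.3. Arbitrary binary summaries

A *binary summary* of $(X,Y)$ is a couple $(g(X),h(Y))$, where $g$ and $h$ are measurable with values in $\{0,1\}$. It is *maximal* if no other binary summary of $(X,Y)$ is strictly larger. A *leading thresholding* is a summary $(\mathbf 1_{\{\xi\le\alpha\}},\mathbf 1_{\{\eta\le\beta\}})$, where $\alpha,\beta\in\mathbb R$ and $\xi,\eta$ are standardized affine functions of $X$ and $Y$, respectively, with correlation $\rho_1$.

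**Theorem 3.4** (Binary summaries). *Let $(X,Y)$ be a Gaussian couple with $\rho_1\in(0,1)$.*

1. *Up to null sets and relabelling, the maximal binary summaries of $(X,Y)$ are exactly its leading thresholdings.*
2. *Let $(X',Y')$ be a Gaussian couple with $(X',Y')\preccurlyeq(X,Y)$, or more generally with $\rho_1'\le\rho_1$. Then no binary summary of $(X',Y')$ is strictly larger than a leading thresholding of $(X,Y)$.*

For fixed margins, the optimality of half-spaces is Borell's theorem [2], and its equality case is due to Mossel and Neeman [4]. The new point is that changing the margins never produces a larger summary.

### 3.4. Limits of the results

**Proposition 3.5** (Sharpness). *Let $d=1$ and $\rho\in(0,1)$.*

1. *There exist $\rho'\in(0,\rho)$ and real numbers $\alpha$ and $\alpha_1<\alpha_2$ with the following property. If $(X,Y)$ and $(X',Y)$ are standard bivariate Gaussian vectors with correlations $\rho$ and $\rho'$, then:*
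$$\big(\mathbf 1_{\{X\le\alpha\}},\mathbf 1_{\{Y\le0\}}\big)\prec\big(\mathbf 1_{\{X'\le\alpha_1\}}+\mathbf 1_{\{X'\le\alpha_2\}},\mathbf 1_{\{Y\le0\}}\big).$$
2. *Any two of the three inequalities in property 2 of Theorem 3.1 are satisfied by some $\rho'\in(0,\rho)$ and some thresholds.*

Thus a third class can reverse the ranking, and none of the three $J_k$ can be omitted.

**Remark 3.6** (Correlations equal to 1). Take $X=X'=Y$ standard Gaussian and $\alpha<\alpha'=\beta=\beta'$. The two Gaussian couples are equivalent. The first thresholded couple is smaller than the second by data processing, and strictly so because $\chi<1=\chi'$. The case where both correlations have modulus 1 must therefore be excluded, in [3, Theorem 6.1] as well. ◊

**Remark 3.7** (Remaining questions). Theorem 3.1 uses one threshold for all the canonical variates of a given vector. We do not know whether non-reversal persists for thresholds that vary arbitrarily with the coordinate. Nor do we know whether $\rho'\le\rho$ can be replaced by $(X',Y')\preccurlyeq(X,Y)$. Under this weaker assumption we only prove Theorem 3.4. ◊

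## 4. Beyond the Gaussian copula

For a copula $C$, let $T_C(p,q)$ be the table with margins $(p,q)$ and $\mathbb P(U=V=1)=C(p,q)$. We denote its correlation by $\chi_C(u,v)$, in the coordinates (2).

**Definition 4.1** (Rigid copula). *A copula $C$ is rigid if:*

- **(R0)** *$\chi_C$ is positive, and even in each variable;*
- **(R1)** *$\chi_C$ is strictly decreasing in each variable on $\mathbb R_+^2$;*
- **(R2)** *for all $u,v\ge0$, the map $t\mapsto e^t\chi_C(u+t,v+t)$ is strictly increasing on $\mathbb R_+$.*

By (3), the evenness in (R0) means that $C$ is exchangeable and radially symmetric. Along the line in (R2), $q$ is constant and $p$ decreases, while $e^u\chi=c/(pq)$. So (R2) holds whenever $p\mapsto C(p,q)/p$ is strictly decreasing for every $q\in(0,1)$.

**Theorem 4.2** (Thresholded rigid copulas). *Let $C_1,\dots,C_d$ be rigid copulas and $p,q,p',q'\in(0,1)$. Set $T_i=T_{C_i}(p,q)$. Let $T_i'$ be tables with margins $(p',q')$ and covariances satisfying $0\le c_i'\le C_i(p',q')-p'q'$. Assume that:*
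$$J_k\Big(\bigotimes_iT_i\Big)\le J_k\Big(\bigotimes_iT_i'\Big)\quad\text{for }k=0,1,2. \tag{8}$$
*Then $(|u'|,|v'|)=(|u|,|v|)$ and, for every $i$, we have $c_i'=C_i(p',q')-p'q'$ and $T_i'\sim T_i$.*

*Conversely, let $C$ satisfy (R0). If this implication holds for $d=1$, $C_1=C$ and all margins, then $C$ is rigid.*

**Proposition 4.3** (Examples of rigid copulas). *The following copulas are rigid:*

1. *the Gaussian copula $C_r$ for $r\in(0,1)$;*
2. *the Plackett copula [8], all of whose tables have odds ratio $\theta$, for $\theta\in(1,\infty)$;*
3. *the Farlie–Gumbel–Morgenstern copula $pq(1+\theta\bar p\bar q)$ for $\theta\in(0,1]$;*
4. *every mixture of rigid copulas.*

Both results are proved in Appendix B.

**Remark 4.4** (Ordered families). Let $(C^\theta)$ be a family of rigid copulas which is strictly increasing in $\theta$ at each point of $(0,1)^2$. By Theorem 4.2, if $T_{C^\theta}(p,q)\preccurlyeq T_{C^{\theta'}}(p',q')$, then $\theta\le\theta'$, with equality only if the two tables are equivalent. For the Plackett family, this says that the odds ratio is monotone for the Csiszár order on tables with $c\ge0$ and no empty cell. ◊

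## Appendix A. Proofs of the results in Sections 1 and 2

*Verification of Example 1.1.* The ratio $Z$ is uniform on $\{1.2,0.8\}$. The ratio $Z'$ takes the values $1.9,\ 1.1,\ 0.9,\ 0.1$ with probabilities $0.05,\ 0.45,\ 0.45,\ 0.05$. Hence $\max Z<\max Z'$, whereas $\mathbb E|Z-1|=0.2>0.18=\mathbb E|Z'-1|$. So the two tables are not comparable.

Let $Z_2$ and $Z_2'$ be the ratios for two copies. Then $Z_2$ takes the values $1.44,\ 0.96,\ 0.64$ with probabilities $1/4,\ 1/2,\ 1/4$, so that:
$$\mathbb E[(Z_2-t)_+]=\max\{0,\ 0.36-t/4,\ 0.84-3t/4,\ 1-t\}.$$
The upper quarter of the law of $Z_2'$ contributes to its mean the amount:
$$0.0025\cdot3.61+0.045\,(2.09+1.71)+0.1575\cdot1.21=0.3706.$$
The lower quarter contributes:
$$0.0025\cdot0.01+0.045\,(0.09+0.11)+0.005\cdot0.19+0.1525\cdot0.81=0.1335.$$
Therefore $\mathbb E[(Z_2'-t)_+]\ge\max\{0,\ 0.3706-t/4,\ 0.8665-3t/4,\ 1-t\}$, and (1) applies. The comparison is strict because the maxima differ. ∎

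*Proof of Proposition 2.1.* Set $H(w)=\mathbb E[(Z-1-w)_+]$, $A=\chi e^{|u|}$ and $B=\chi e^{|v|}$, and define $H',A',B'$ in the same way. Set $w_+=\chi'e^{-|u'|}$ and $w_-=-\chi'e^{-|v'|}$. Summing over the cells $(1,1)$ and $(0,0)$ gives:
$$H(w)\ge2c-ws\ \text{ for all }w,\qquad H'(w)=2c'-ws'\ \text{ for }w\in[w_-,w_+].$$
Together with (1), (4) and the monotonicity of $J_1$ and $J_2$, this proves necessity.

Conversely, assume the four inequalities. The case $c=0$ is trivial, so let $c>0$, which forces $c'>0$. Since $A\le A'$ and $B\le B'$, the functions $H$ and $H'$ agree outside $(-B',A')$. The function $H$ is convex, and $H'$ is affine between consecutive points of $-B'\le w_-<w_+\le A'$. It is thus enough to prove $H(w_\pm)\le H'(w_\pm)$.

As $w_-<0<w_+$, a convex combination of the inequalities (6) gives $c\le c'$. At $w_+$, we have:
$$H(w_+)=\max\Big\{0,\ c\Big(1-\frac{w_+}{A}\Big),\ 2c-w_+s\Big\},\qquad H'(w_+)=c'\Big(1-\frac{w_+}{A'}\Big)=2c'-w_+s'.$$
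The second term of the maximum is at most $H'(w_+)$, because $A\le A'$, $c\le c'$ and $w_+\le A'$. The third term is at most $H'(w_+)$ by (6).

At $w_-$, the identity $H(w)+w=\mathbb E[(1+w-Z)_+]$ gives:
$$H(w_-)+w_-=\max\Big\{0,\ c\Big(1+\frac{w_-}{B}\Big),\ 2c+w_-(1-s)\Big\},$$
$$H'(w_-)+w_-=c'\Big(1+\frac{w_-}{B'}\Big)=2c'+w_-(1-s').$$
We conclude in the same way from $B\le B'$, $c\le c'$, $|w_-|\le B'$ and (6). ∎

## Appendix B. Proofs of the results in Section 4

This appendix uses none of the results of Section 3, apart from the classical identity (7).

### B.1. Proof of Theorem 4.2

When the margins change, one of the three $J_k$ decreases. The next lemma shows that it can be chosen independently of the copula, which is what allows us to take products.

**Lemma B.1.** *Let $(p,q)$ and $(p',q')$ satisfy $(|u|,|v|)\ne(|u'|,|v'|)$. There exists $k\in\{0,1,2\}$, depending only on these margins, such that for every rigid copula $C$:*
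$$J_k(T_C(p',q'))<J_k(T_C(p,q))<\infty.$$

*Proof.* By (R0) and (4), we may assume that $u,v,u',v'\ge0$. Since density ratios are nonnegative, we have $e^{v+1}\chi_C(u+1,v+1)\le1$. Then (R2) gives $e^v\chi_C(u,v)<1$, so all the $J_k$ are finite.

Set $t=\max(u-u',v-v')$. We distinguish three cases.

If $t\le0$, then (R1) gives $\chi_C(u',v')<\chi_C(u,v)$, and we take $k=0$.

If $t=u-u'>0$, then $v'+t\ge v$. Using (R2) and then (R1), we get:
$$e^{u'}\chi_C(u',v')<e^{u'+t}\chi_C(u'+t,v'+t)=e^u\chi_C(u,v'+t)\le e^u\chi_C(u,v).$$
We take $k=1$.

If $t=v-v'>0$, the same argument gives $e^{v'}\chi_C(u',v')<e^v\chi_C(u,v)$, and we take $k=2$. ∎

*Proof of Theorem 4.2.* By (4) and the assumption on $c_i'$, we have $J_k(T_i')\le J_k(T_{C_i}(p',q'))$ for all $i$ and $k$. Suppose that $(|u|,|v|)\ne(|u'|,|v'|)$. Lemma B.1 gives a single $k$ with $J_k(T_i')<J_k(T_i)<\infty$ for all $i$. Multiplying these inequalities contradicts (8).

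Hence $(|u|,|v|)=(|u'|,|v'|)$, and (R0) gives $0\le\chi_i'\le\chi_{C_i}(u',v')=\chi_i$. For $k=0$, inequality (8) reads $\prod_i(1+\chi_i^2)\le\prod_i(1+\chi_i'^2)$. It follows that $\chi_i'=\chi_i$ for all $i$, which proves the direct statement.

For the converse, suppose first that (R1) fails. There are then distinct points $(u,v)\le(u',v')$ of $\mathbb R_+^2$ with $\chi_C(u,v)\le\chi_C(u',v')$. Suppose next that (R2) fails. There are then $(u',v')\in\mathbb R_+^2$ and $t>0$ such that $(u,v)=(u'+t,v'+t)$ satisfies $e^t\chi_C(u,v)\le\chi_C(u',v')$. In both cases, (4) shows that $T_C(p,q)$ and $T_C(p',q')$ satisfy (8), although $(|u|,|v|)\ne(|u'|,|v'|)$. ∎

### B.2. A sign lemma for the Gaussian copula

Write $\chi_r$ for $\chi_{C_r}$. The next proof differentiates in the correlation and reduces the sign of the derivative to that of a quadratic polynomial. We borrow this device from [3, Lemma E.3], where it is applied to a different function.

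**Lemma B.2.** *For $u>0$, $v\in\mathbb R$ and $r\in(-1,1)\setminus\{0\}$, we have $r\,\partial_u\chi_r(u,v)<0$.*

*Proof.* Let $p=\Phi(\alpha)$ and $q=\Phi(\beta)$ be the margins, and set $c_r=C_r(p,q)-pq$. The condition $u>0$ means that $p+q<1$, that is, $\alpha+\beta<0$. Since $\chi_r$ is even in $v$, we may assume that $\alpha\le\beta$. Then $|\alpha|\ge|\beta|$.

By (2), we have $\partial_u=-p\bar p\,\partial_p-q\bar q\,\partial_q$. Therefore:
$$\partial_u\chi_r=-\frac{F(r)}{\sqrt{p\bar pq\bar q}},\qquad\text{where}\quad F(r)=p\bar p\,\partial_pc_r+q\bar q\,\partial_qc_r-(1-p-q)\,c_r.$$
We must show that $F(r)$ has the sign of $r$.

**a) Values at 0 and 1.** Clearly $F(0)=0$. We have:
$$\partial_pc_r=\Phi\Big(\frac{\beta-r\alpha}{\sqrt{1-r^2}}\Big)-q,\qquad \partial_qc_r=\Phi\Big(\frac{\alpha-r\beta}{\sqrt{1-r^2}}\Big)-p, \tag{9}$$
and $c_r\to p\bar q$ as $r\to1$. If $\alpha<\beta$, the two derivatives tend to $\bar q$ and $-p$, so that:
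$$F(1-)=p\bar q\,\big(\bar p-q-(1-p-q)\big)=0.$$
If $\alpha=\beta$, both tend to $\frac12-p$, and $F(1-)=2p\bar p(\frac12-p)-(1-2p)p\bar p=0$.

**b) The derivative.** Set $m(x)=\Phi(x)\Phi(-x)/\phi(x)$. Then $p\bar p\,\partial_p=m(\alpha)\partial_\alpha$ and $q\bar q\,\partial_q=m(\beta)\partial_\beta$. We use (7), the identity $\partial_\alpha\phi_r=-\frac{\alpha-r\beta}{1-r^2}\phi_r$, and its analogue for $\beta$. This gives:
$$\partial_rF(r)=\frac{\phi_r(\alpha,\beta)}{1-r^2}\,N(r),$$
where:
$$N(r)=m(\alpha)(r\beta-\alpha)+m(\beta)(r\alpha-\beta)-(1-p-q)(1-r^2).$$
The polynomial $N$ has degree two, with leading coefficient $1-p-q>0$.

**c) The sign of $N(1)$.** Identity (7), with $r=1$ and both thresholds equal to $x$, gives:
$$m(x)=\frac1{\sqrt{2\pi}}\int_0^1\exp\Big(-x^2\Big(\frac1{1+t}-\frac12\Big)\Big)\frac{\mathrm dt}{\sqrt{1-t^2}}.$$
So $m$ is a decreasing function of $|x|$. Hence $N(1)=(\beta-\alpha)(m(\alpha)-m(\beta))\le0$.

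**d) Conclusion.** By a) and Rolle's theorem, $N$ has a root $r_0\in(0,1)$. By b) and c), its larger root is at least 1. Thus $N>0$ on $(-1,r_0)$ and $N<0$ on $(r_0,1)$. The function $F$ is therefore strictly increasing on $(-1,r_0]$ and strictly decreasing on $[r_0,1)$. Since $F(0)=F(1-)=0$, it is negative on $(-1,0)$ and positive on $(0,1)$. ∎

### B.3. Proof of Proposition 4.3

*Gaussian copula.* Let $r\in(0,1)$. Condition (R0) follows from (7) and the symmetries of $\phi_t$. By (9), the map $p\mapsto C_r(p,q)$ is strictly concave. It vanishes at 0, so $C_r(p,q)/p$ is strictly decreasing and (R2) holds.

Lemma B.2 shows that $\chi_r$ is strictly decreasing in $u$ on $\mathbb R_+$. Changing the sign of the second Gaussian variable and using (3), we get $\chi_r(u,v)=-\chi_{-r}(v,u)$. Lemma B.2 applied to $-r$ then gives $\partial_v\chi_r<0$ for $v>0$. This proves (R1).

*Plackett copula.* From the values of $Z$ in Section 2.1, the odds ratio of a table is:
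$$\frac{(1+\chi e^u)(1+\chi e^{-u})}{(1-\chi e^v)(1-\chi e^{-v})}.$$
If it equals $\theta\in(1,\infty)$, then $\chi\in(0,1)$ and:
$$\chi+\frac1\chi=\frac{2(\cosh u+\theta\cosh v)}{\theta-1}.$$
The left-hand side is strictly decreasing on $(0,1)$, which gives (R0) and (R1).

For (R2), set $x=\mathbb P(V=1\mid U=1)$ and $y=\mathbb P(V=1\mid U=0)$. A fixed odds ratio $\theta>1$ makes $y$ an increasing function of $x$, with $y<x$. In the identity $q=px+\bar py$, the right-hand side is then strictly increasing in both $p$ and $x$. For fixed $q$, the quantity $x=C(p,q)/p$ is thus strictly decreasing in $p$.

*Farlie–Gumbel–Morgenstern copula.* The three conditions follow from:
$$\chi_C=\theta\sqrt{p\bar pq\bar q}=\frac{\theta}{2(\cosh u+\cosh v)},\qquad \frac{C(p,q)}p=q+\theta\bar pq\bar q.$$

*Mixtures.* The map $C\mapsto\chi_C(u,v)$ is affine. Each of (R0), (R1) and (R2) is preserved by integration against a probability measure. ∎

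## Appendix C. Proofs of the results in Section 3

### C.1. Proofs of Theorem 3.1 and its corollaries

*Proof of Theorem 3.1.* The implications $4\Rightarrow1\Rightarrow2$ are immediate, and $3\Rightarrow4$ follows from the symmetries (3).

Assume property 2. A coordinate with $\rho_i=0$ also has $\rho_i'=0$, and can be deleted from both couples. At least one coordinate remains, since $\rho\ne0$. The remaining copulas $C_{\rho_i}$ are rigid by Proposition 4.3, and $C_0\le C_{\rho_i'}\le C_{\rho_i}$ by (7).

Theorem 4.2 gives $C_{\rho_i'}(p',q')=C_{\rho_i}(p',q')$, and hence $\rho_i'=\rho_i$ by (7). It also gives $(|u'|,|v'|)=(|u|,|v|)$. By (2), this means that $(p',q')$ is one of $(p,q)$, $(q,p)$, $(\bar p,\bar q)$ and $(\bar q,\bar p)$. This is property 3. ∎

We shall use the following facts from [3, Proposition 3.5, Theorem 3.6 and Table 1]:

- The Csiszár index of a Gaussian couple is a coordinatewise non-decreasing function of $\rho$.
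- The mutual information equals $-\frac12\sum_i\log(1-\rho_i^2)$.
- For $a\ge1$, the index associated with $f(t)=t^{1+a}-1$ is finite if and only if $a\rho_1<1$.

*Proof of Corollary 3.2.* Suppose that $\rho=\rho'$. The Gaussian couples are then equivalent, and identical thresholds give equivalent thresholded couples. No thresholds give a strict comparison: this is Theorem 3.1 if $\rho\ne0$, and it is obvious if $\rho=0$.

Suppose that $\rho\le\rho'$ and $\rho\ne\rho'$. The first two facts give $(X,Y)\prec(X',Y')$. Theorem 3.1, with the two couples exchanged, excludes $T_{\rho'}(\alpha',\beta')\preccurlyeq T_\rho(\alpha,\beta)$ for all thresholds. By (5), (7) and the stability of the order under products, we have $T_\rho(\alpha,\beta)\preccurlyeq T_{\rho'}(\alpha,\beta)$. This comparison is therefore strict.

The remaining case is symmetric, and the three cases together give both equivalences. ∎

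*Proof of Corollary 3.3.* Relabel the tables so that $c,c'\ge0$. A table has $\tau=1$ if and only if it has an empty cell, that is, $J_2=\infty$. So $\tau(T)=1$ implies $\tau(T')=1$. If $\tau(T)=0$, then either $\tau(T')>0$ or both tables have independent components.

Let now $\tau(T)\in(0,1)$, and suppose that $\tau(T')\le\tau(T)$. Theorem 3.1 with $d=1$, $\rho=\tau(T)$ and $\rho'=\tau(T')$ gives $\tau(T')=\tau(T)$ and $T\sim T'$.

The last assertions follow because the $J_k$ are monotone and multiplicative, and the $J_k(R)$ are finite. ∎

### C.2. Proof of Theorem 3.4

We use the following result; the inequality is from [2] and the equality case from [4]. Let $G$ and $\tilde G$ be jointly Gaussian standard vectors of $\mathbb R^n$, with $\operatorname{Cov}(G,\tilde G)=r\,\mathrm I_n$ and $r\in(0,1)$. Let $A$ and $B$ be Borel sets of Gaussian measures $p,q\in(0,1)$. Then:
$$\mathbb P(G\in A,\ \tilde G\in B)\le C_r(p,q). \tag{10}$$
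If equality holds, then up to null sets $A=\{\langle w,\cdot\rangle\le\alpha\}$ and $B=\{\langle w,\cdot\rangle\le\beta\}$, for one unit vector $w$ and some $\alpha,\beta\in\mathbb R$.

**a) A bound on $\tau$.** We make affine changes of coordinates on the supports, and add independent coordinates if needed. We may then assume that $X$ and $Y$ are standard in $\mathbb R^d$, with $\operatorname{Cov}(X,Y)=\operatorname{Diag}(\rho)$. Take $n=2d$, $r=\rho_1$ and $\lambda_i=\rho_i/\rho_1$. The couple can be realized as:
$$X_i=G_i,\qquad Y_i=\lambda_i\tilde G_i+\sqrt{1-\lambda_i^2}\,\tilde G_{d+i},\qquad 1\le i\le d.$$
Let $T=(g(X),h(Y))$ be a binary summary with non-constant components, relabelled so that $c\ge0$. Inequality (10) gives $\tau(T)\le\rho_1$.

**b) The case of equality.** Suppose that $\tau(T)=\rho_1$. Then $g(X)=\mathbf 1_{\{\langle w,G\rangle\le\alpha\}}$ and $h(Y)=\mathbf 1_{\{\langle w,\tilde G\rangle\le\beta\}}$ almost surely.

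If such an indicator is a function of the orthogonal projection onto a subspace, then $w$ lies in that subspace. Indeed, its conditional expectation given the projection would otherwise take values in $(0,1)$. Hence $w$ lies in the span of the first $d$ basis vectors $e_1,\dots,e_d$, and also in the span of the vectors $\lambda_ie_i+\sqrt{1-\lambda_i^2}\,e_{d+i}$. So $w$ is supported on the indices $i\le d$ with $\rho_i=\rho_1$. It follows that $T$ is a leading thresholding, with $\xi=\sum_{i\le d}w_iX_i$ and $\eta=\sum_{i\le d}w_iY_i$.

**c) Proof of point 2.** If $\rho_1'>\rho_1$, the third fact of Section C.1, with $a=1/\rho_1'$, gives an index which is finite for $(X,Y)$ and infinite for $(X',Y')$. So $(X',Y')\preccurlyeq(X,Y)$ implies $\rho_1'\le\rho_1$.

Assume that $\rho_1'\le\rho_1$. Let $T$ be a leading thresholding of $(X,Y)$, and suppose that a binary summary $T'$ of $(X',Y')$ satisfies $T\prec T'$. The components of $T'$ are then dependent, so $T'$ is a table and $\rho_1'>0$. Corollary 3.3 gives $\tau(T')>\tau(T)=\rho_1\ge\rho_1'$. This contradicts a) applied to $(X',Y')$.

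**d) Proof of point 1.** Point 2 with $(X',Y')=(X,Y)$ shows that leading thresholdings are maximal. A summary with a constant component is strictly smaller than any of them. By a) and b), every other summary has $\tau<\rho_1$. By (5), it is strictly smaller than a leading thresholding with the same margins, after relabelling. ∎

### C.3. Proof of Proposition 3.5

*Point 1.* Set $V=\mathbf 1_{\{Y\le0\}}$ and $\gamma_r(p)=C_r(p,1/2)-p/2$. For $r\in(0,1)$, the function $\gamma_r$ is strictly concave, symmetric about $1/2$, and vanishes at 0. It is thus strictly increasing on $[0,1/2]$.

Let $U$ take finitely many values, and set $W=|2\,\mathbb P(V=1\mid U)-1|$. The density ratio of $(U,V)$ has the law of $1\pm W$, with an independent fair sign. Hence $\mathbb E|Z-1-t|=|t|+\mathbb E[(W-|t|)_+]$. By (1), we have $(U,V)\preccurlyeq(U',V)$ as soon as:
$$\mathbb E[(W-t)_+]\le\mathbb E[(W'-t)_+]\quad\text{for all }t\ge0. \tag{11}$$

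Fix $p=\Phi(\alpha)\in(0,1/2)$ and take $U=\mathbf 1_{\{X\le\alpha\}}$. Then:
$$\mathbb E[(W-t)_+]=\max\{0,\ 2\gamma_\rho(p)-tp,\ 4\gamma_\rho(p)-t\}.$$
For $0<\varepsilon<\min(p,\frac12-p)$, let $U'$ cut $X'$ into three classes, where the lower one has mass $p-\varepsilon$ and the upper one has mass $p+\varepsilon$. The lower, upper and middle classes contribute to $\mathbb E[W']$ the respective amounts:
$$2\gamma_{\rho'}(p-\varepsilon),\qquad 2\gamma_{\rho'}(p+\varepsilon),\qquad 2\gamma_{\rho'}(p+\varepsilon)-2\gamma_{\rho'}(p-\varepsilon).$$

We have $\mathbb E[(W'-t)_+]\ge\mathbb E[(W'-t)\psi]$ whenever $0\le\psi\le1$. We apply this first with $\psi=1$. We then apply it with $\psi$ equal to $1$, $0$ and $\varepsilon/(p+\varepsilon)$ on the lower, middle and upper classes, so that $\mathbb E[\psi]=p$. This shows that (11) follows from:
$$\gamma_{\rho'}(p+\varepsilon)>\gamma_\rho(p),\qquad \gamma_{\rho'}(p-\varepsilon)+\varepsilon\,\frac{\gamma_{\rho'}(p+\varepsilon)}{p+\varepsilon}>\gamma_\rho(p). \tag{12}$$

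For $\rho'=\rho$, the first inequality holds by monotonicity. The left-hand side of the second one equals:
$$\gamma_\rho(p)+\varepsilon\Big(\frac{\gamma_\rho(p)}p-\partial_p\gamma_\rho(p)\Big)+o(\varepsilon).$$
The bracket is positive by strict concavity. We fix $\varepsilon$ small enough for (12) to hold at $\rho'=\rho$. By continuity, it then holds for some $\rho'\in(0,\rho)$. The comparison is strict, since $\mathbb E|Z-1|=4\gamma_\rho(p)<4\gamma_{\rho'}(p+\varepsilon)=\mathbb E|Z'-1|$.

*Point 2.* Take $(u,v)=(1,1)$, and first let $\rho'=\rho$. By (4) and the rigidity of $C_\rho$:

- the choice $(u',v')=(2,2)$ strictly increases $J_1$ and $J_2$;
- the choice $(u',v')=(0,1)$ strictly increases $J_0$ and $J_2$;
- the choice $(u',v')=(1,0)$ strictly increases $J_0$ and $J_1$.

By continuity, these strict inequalities persist for $\rho'$ slightly smaller than $\rho$. ∎
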